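# Restarts are sometimes exponentially slower than backtracking: a lower bound for stop-and-restart DPLL with random splits on random k-Satisfiability, and its near tightness at large k and high ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stop-and-restart resolutions of random $k$-Satisfiability by the DPLL procedure with unit propagation and uniformly random splits. For instances with $N$ variables and a Poisson number of clauses of mean $\alpha N$, we prove that every schedule of cut-offs needs $e^{N(\omega-o(1))}$ splits, for an explicit $\omega$. When $\omega>0$, polynomial and subexponential cut-offs need exponentially more. Suppose that $\rho=k\alpha/2^k$ exceeds an absolute constant and that $\alpha\le 2^k\ln2$, so that $k$ is large. Then a single run has exponent at most $\omega+2^{-\rho/7}/k$ with probability at least $1-2^{-\rho/7}$, whereas subexponential cut-offs have exponent at least $\omega+0.0138/k$. In this range, the speed-up found by Cocco and Monasson for 3-SAT with another splitting rule becomes an exponential slow-down, and no schedule gains more than $2^{-\rho/7}/k$ in the exponent.

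---

A randomized search procedure can be left to run until it succeeds, or stopped at some cut-off and launched again with fresh random choices. The best cut-off depends on the whole distribution of running times [1], and is rarely known. For random 3-Satisfiability, Cocco and Monasson [2] argued from simulations and a non-rigorous calculation that the probability of a linear-time resolution decays more slowly than the typical resolution time grows. They concluded that a cut-off equal to the size of the instance gives an exponential speed-up. Montanari and Zecchina [3] likewise found subexponential cut-offs to be optimal for vertex cover, though they expected exponential ones to be better for other problems.

In this letter, we prove a limit on what restarts can achieve on random $k$-Satisfiability ($k$-SAT) when the splits are random. The limit holds for every choice of cut-offs. At large $k$ and high ratios it is almost attained by never restarting, while every polynomial cut-off misses it by an exponential factor.

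An instance $F$ has $N$ Boolean variables. Each of the $2^k\binom Nk$ clauses on $k$ distinct variables appears in $F$ an independent Poisson number of times, with mean
$$\mu=aN\Big/\binom Nk,\qquad a=\alpha\,2^{-k}.$$
The mean number of clauses is thus $\alpha N$. We write $\rho=ka$. The parameters $k\ge3$ and $\alpha>0$ are fixed, and "w.h.p." means with probability tending to one as $N\to\infty$. All exponents are in base $e$.

The Davis–Putnam–Loveland–Logemann (DPLL) procedure assigns one variable per step. It backtracks if a clause is violated. Otherwise it satisfies a unit clause if there is one, taking the first in a fixed list of all clauses. Otherwise it *splits*, trying the two values of a variable in turn. Our results hold for both of the following rules:

- each split takes a uniformly random unassigned variable, and tries a uniformly random value first;
- a uniformly random order of the variables, and a uniformly random first value for each, are drawn once per run.

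Complexity is the number of splits. We declare a solution only when all variables are assigned, which adds at most $N$ splits. The *complete tree* is the search tree obtained by continuing past all solutions. A *state of level $n$* is an assignment of $n$ variables met in this tree, possibly in the middle of a propagation.

The first descent of DPLL succeeds with positive probability up to a ratio $\alpha_L\sim e\,2^{k-1}/k$ [4]. Solutions exist much further. Achlioptas and Peres [5] proved that, for all large $k$,
$$\text{random $k$-SAT is w.h.p. satisfiable if }\ \alpha\le 2^k\ln2-k .\tag{1}$$
For the exact threshold see [6]. Exponential lower bounds for single runs on satisfiable random instances were obtained from resolution complexity [7, 8], without matching upper bounds on the exponent. The mean size of the complete tree was computed in [9, 10]; it gives the mean running time at ratios well above the threshold. Repeated descents were shown to solve satisfiable random instances in time $2^{N(1-\Omega(\log k/k))}$ [11], and restarts provably help on some crafted formulas [12]. None of these results compares the exponents with and without restarts on random instances.

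To make this comparison, define for $0\le t\le1$
$$b(t)=a\,k(k-1)\,t^{k-2}(1-t),\qquad B(t)=\int_0^t b=a\big[t^k+k\,t^{k-1}(1-t)\big],$$
$$\varphi(t)=t\ln2-B(t),\qquad \omega=\max_t\varphi(t)-\varphi(1).\tag{2}$$
The function $\varphi$ is the Poisson version of the one in [10], and $\varphi(1)=\ln2-a$ is the exponent of the mean number of solutions.

The function $b$ increases up to $t=(k-2)/(k-1)$ and then decreases. If $\omega>0$, then $b$ exceeds $\ln2$ somewhere. In that case let $t_1<t_*<t_2$ be the first times at which $b$ equals $1/2$, $\ln2$ and $\min(1,\max b)$. Then $\max\varphi=\varphi(t_*)$, and we set
$$\Delta=\int_{t_1}^{t_*}\big(2b-1-\ln 2b\big)\,dt+\int_{t_*}^{t_2}\big(b-1-\ln b\big)\,dt\;>\;0 .\tag{3}$$
Let $P_T(F)$ be the probability that one run on the given instance $F$ finds a solution within $T$ splits.

**Theorem 1.** *Fix $k\ge3$, $\alpha>0$ and $\varepsilon>0$. W.h.p.,*
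$$P_T(F)\le T\,e^{-N(\omega-\varepsilon)}\quad\text{for all }T\ge1.\tag{4}$$
*If $\omega>0$, there is also $\delta=\delta(k,\alpha,\varepsilon)>0$ such that w.h.p.*
$$P_T(F)\le e^{-N(\omega+\Delta-\varepsilon)}\quad\text{for all }T\le e^{\delta N}.\tag{5}$$

A *schedule* is a sequence of cut-offs in $\{1,2,\dots,\infty\}$ for successive independent runs. It is fixed before the runs, but may depend on $F$. On a satisfiable instance, a failed run uses up its cut-off. Summing (4) over the runs, any schedule therefore succeeds within a total of $W$ splits with probability at most $We^{-N(\omega-\varepsilon)}$. If all cut-offs are at most $e^{\delta N}$, (5) replaces $\omega$ with $\omega+\Delta$.

**Theorem 2.** *There is an absolute constant $\rho_0$ such that, whenever $\rho_0\le\rho\le k\ln2$, we have $\omega>0$ and*
$$\Delta\ge\frac{\kappa}{k},\qquad \kappa=\frac{\ln2}{2}\,\ln\frac1{2(\ln 2)^2}=0.01382\ldots\tag{6}$$
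*In the same range and for large $N$, a single run ends within $\exp[N(\omega+2^{-\rho/7}/k)]$ splits, with probability at least $1-2^{-\rho/7}$ over the instance and the run.*

This range extends from a constant multiple of $\alpha_L$ through the satisfiability threshold. On satisfiable instances in it, the two theorems locate the exponent of plain DPLL, and that of the best schedule, to within $2^{-\rho/7}/k$. Taking $\rho_0$ so large that $2^{-\rho_0/7}<\kappa$, they also show that all subexponential cut-offs are exponentially worse. Close to the threshold, such cut-offs lose even to the enumeration of all solutions.

**Theorem 3.** *Let $k\ge10$ and $\ln2-0.008/(k-3)\le a\le\ln2$. There are $c,\delta>0$ such that w.h.p. the number $Q$ of splits of the complete tree satisfies $Q\,P_T(F)\le e^{-cN}$ for all $T\le e^{\delta N}$.*

By (1), this interval meets the satisfiable phase for all large $k$. An explicit example is $k=20$, $\alpha=726\,500$, since random 20-SAT is w.h.p. satisfiable below the ratio $726\,809$ [5].

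We begin the proofs by describing the branch that leads to a given assignment. It is convenient to draw all the random choices of a run in advance, in the form of a *guide*. This is a complete binary decision tree of depth $N$, independent of $F$. Each inner vertex carries a variable not queried above it and a preferred value. DPLL walks down the guide. At a vertex whose variable is already assigned it follows the corresponding edge, and at any other vertex it splits, preferred value first.

The first rule labels the vertices independently, and the second labels them level by level. Under both rules, the path to any leaf $\sigma\in\{0,1\}^N$ lists the variables in a uniformly random order $\pi$. Given $\pi$, the preferred values on this path agree with $\sigma$ independently with probability $1/2$.

Let $F_\sigma$ consist of the clauses of $F$ satisfied by $\sigma$. The *$\sigma$-descent* is the run on $F_\sigma$ that takes the value given by $\sigma$ at every split. Its propagations also agree with $\sigma$, so it never backtracks. We use the following notation:

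- $y_1,\dots,y_N$ is the order in which it assigns the variables;
- $D_n$ is the number of splits among its first $n$ steps, and $D(\sigma,\pi)=D_N$;
- $A_n$ is the number of clauses of $F_\sigma$ that become unit at step $n$;
- $\mathcal E_n(\sigma)$ is the event that no clause of $F$ violated by $\sigma$ has $k-1$ or more variables among $y_1,\dots,y_n$.

In particular, $\mathcal E_N(\sigma)$ says that $\sigma$ is a solution. Put $b_n=\mu(N-n)\binom{n-1}{k-2}$ and $B_n=b_1+\dots+b_n$. Then $b_n=b(n/N)+O(1/N)$, so that
$$2^ne^{-B_n}=e^{N\varphi(n/N)+O(1)}.\tag{7}$$

**Lemma 1.** *(i) The $A_n$ are independent Poisson variables with means $b_n$, and $D_n\ge\sum_{i\le n}(1-A_i)$.*

*(ii) Given $F_\sigma$ and the guide, $\mathcal E_n(\sigma)$ has probability $e^{-B_n}$.*

*(iii) If $\mathcal E_n(\sigma)$ holds, the first $n$ steps of the $\sigma$-descent form a path of the complete tree of $F$. Conversely, if $\sigma$ extends a state of level $n$ at which DPLL splits, then the $\sigma$-descent begins with the path to that state, and $\mathcal E_n(\sigma)$ holds.*

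*Proof.* (i) A clause of $F_\sigma$ becomes unit at step $n$ exactly when it has false literals on $y_n$ and on $k-2$ earlier variables, and a $\sigma$-true literal on an unassigned variable. There are $(N-n)\binom{n-1}{k-2}$ such clauses. These families are disjoint for different $n$. The $n$-th is determined by the guide and by the multiplicities in the earlier ones. This gives the law of the $A_n$. The inequality holds because each step that is not a split uses a different unit clause.

(ii) Count the $k$-sets with at least $k-1$ elements among $y_1,\dots,y_n$ according to their $(k-1)$-th element. Their number is $B_n/\mu$. Each carries one clause violated by $\sigma$, and these clauses are independent of $F_\sigma$ and the guide.

(iii) Under $\mathcal E_n(\sigma)$, no clause outside $F_\sigma$ is unit or violated up to level $n$, so $F$ and $F_\sigma$ prescribe the same steps. Conversely, every unit clause used on the path to the state is satisfied by $\sigma$, so it is also the first unit clause of $F_\sigma$. At the splits, neither formula has a unit clause. The path is therefore that of the $\sigma$-descent. A clause contradicting $\mathcal E_n(\sigma)$ would be unit or violated at its end, which excludes a split. ∎

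As a first consequence, fix a level $n_0$. Let $Q_{n_0}$ be the number of splits of the complete tree at or below the state of level $n_0$ of the first descent, with $Q_{n_0}=0$ if the first descent fails earlier. Each such split of level $n$ has $2^{N-n}$ extensions $\sigma$, and different splits of that level have disjoint sets of extensions. For each extension, $\mathcal E_n(\sigma)$ holds and the first $D_{n_0}$ splits of the $\sigma$-descent take preferred values. By Lemma 1, this has probability
$$e^{-B_n}\,\mathbb E\,2^{-D_{n_0}}\le e^{-B_n}\,2^{-n_0}e^{B_{n_0}}.$$
Summing over $\sigma$ and $n$, and using (7),
$$\mathbb E\,Q_{n_0}\le\exp\big[N\big(\max\varphi-\varphi(n_0/N)\big)+O(\ln N)\big].\tag{8}$$
For $n_0=0$ this is the upper bound of [10] on the complete tree, in the Poisson model.

The simulations of [2] indicate that quick resolutions come essentially from the first descent. We need a rigorous counterpart for our splitting rules. As in [13], the success probability of the first descent is
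$$P_{\rm fd}(F)=\sum_{\sigma\text{ solution}}\mathbb E_\pi\,2^{-D(\sigma,\pi)}.\tag{9}$$

**Lemma 2.** *For every integer $L\ge2$ there is $\delta>0$ such that w.h.p. $P_T(F)\le(2eL)^{2N/L}P_{\rm fd}(F)$ for all $T\le e^{\delta N}$.*

The proof uses the sparsity method of [14], with implication chains handled in the spirit of [7]. It also uses a theorem of Ben-Sasson and Wigderson [15]. If a formula with clauses of length at most $k$ has a tree-like resolution refutation of size $s$, then it has a refutation whose clauses all have length at most $k+\log_2s$.

*Proof.* Let $\xi=1/(16L)$. Call a variable *exceptional* if it lies in a set of at most $12L$ clauses whose clause–variable incidence graph is connected and has a cycle. For some $\delta_1>0$, the following two properties hold w.h.p.

- Every set of $m\le\delta_1N$ clauses covers at least $(k-1-\xi)m$ variables. Indeed, with $v=\lfloor(k-1-\xi)m\rfloor$, the probability of a violation of size $m$ is at most $\binom Nv\big(e\alpha N(v/N)^k/m\big)^m\le\big(C_0(m/N)^\xi\big)^m$ for a constant $C_0$. The sum over $m\le\delta_1N$ tends to zero if $\delta_1$ is small.
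- At most $N/L$ variables are exceptional. Indeed, a connected set of $m$ clauses with a cycle covers at most $(k-1)m$ variables, so the mean number of such sets with $m\le12L$ is $O(1)$.

Fix such an $F$ and a solution $\sigma$. For a set $S$ of variables, let $\mathrm{cl}(S)$ be the set of variables assigned after setting $S$ according to $\sigma$ and propagating. Call $S$ *calm* if $S=\mathrm{cl}(S)$ and $|\mathrm{cl}(S\cup\{y\})|<|S|+L$ for every $y$. Let $S$ be calm, and let $H$ be the formula left after setting $S$. It is satisfied by $\sigma$ and has no unit clause.

We claim that if $J\subseteq H$ is a minimal set of clauses implying a non-tautological clause $C$, then
$$|J|\le\delta_1N\ \Longrightarrow\ |J|\le12L\,|C|.\tag{10}$$
Write $m=|J|$ and consider the incidence graph of $J$. By minimality, every variable of $J$ outside $C$ occurs with both signs. Since $J$ is satisfiable, minimality also forces every component to contain a variable of $C$.

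By the first property, the sum of $\deg-1$ over the variables is at most $(1+\xi)m$; removing the variables of $S$ only lowers this sum. Hence the sum of $\deg-2$ over all vertices is at most $2\xi m$. At most $|C|$ vertices have degree one, so the vertices of degree at least three contribute at most $2\xi m+|C|$.

Delete the vertices of degree at least three and the variables of $C$. This removes at most $2\xi m+|C|$ clauses, and vertices of total degree at most $6\xi m+5|C|$. What remains is a union of at most $3\xi m+\frac52|C|$ paths.

A path with $p$ clauses contains a chain of implications $l_1\to\dots\to l_{p-1}$ between literals on distinct variables. Under $\sigma$, the false literals of the chain precede the true ones. Setting the first true literal propagates to all later ones, and setting the last false literal propagates to all earlier ones. Calmness thus gives $p<2L$. Therefore
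$$m\le2\xi m+|C|+2L\big(3\xi m+\tfrac52|C|\big)\le m/2+6L|C|,$$
which proves (10).

Now let $x\notin S$ be non-exceptional, and let $\ell$ be its $\sigma$-true literal. Consider a resolution refutation of $H$ with $\ell$ set to false. For each of its clauses $C$, let $m(C)$ be the least number of clauses of $H$ that imply $C\vee\ell$. This number is at most one on input clauses, and is subadditive under resolution.

For the empty clause it exceeds $\delta_1N$. Otherwise (10) would give a connected set of at most $12L$ clauses containing $x$, in which every vertex but $x$ has degree at least two. Such a set has a cycle, and $x$ would be exceptional.

Some clause of the refutation therefore has $\delta_1N/2<m(C)\le\delta_1N$, and by (10) its length is at least $\delta_1N/(24L)-1$. By [15], every tree-like refutation has size at least
$$2^{\delta_1N/(24L)-k-1}.\tag{11}$$

We apply this along the order $\pi$. Start from $S=G=\emptyset$ and treat each variable $x$ in turn. While $S$ is not calm, take the first $y$ witnessing this, add $y$ to $G$, and replace $S$ with $\mathrm{cl}(S\cup\{y\})$. Call the resulting calm set $S_x$, and continue with $S=\mathrm{cl}(S_x\cup\{x\})$.

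The final set $G$ depends only on $F,\sigma,\pi$. It has at most $N/L$ elements, since each enlarges $S$ by at least $L$. If $V_x$ is the set of predecessors of $x$ in $\pi$, then
$$\mathrm{cl}(V_x)\subseteq S_x\subseteq\mathrm{cl}(G\cup V_x).$$
Call $x$ *critical* if it is non-exceptional and outside $\mathrm{cl}(G\cup V_x)$. The $\sigma$-descent splits on every critical variable.

Suppose that DPLL returns $\sigma$ within $T\le e^{\delta N}$ splits, where $\delta=\delta_1/(40L)$. If it tried the wrong value first at a critical $x$, it refuted that value within $T$ splits. This yields a tree-like refutation of size $O(NT)$, and setting the rest of $S_x$ does not enlarge it. For large $N$ this contradicts (11). So the preferred value is correct at every critical variable.

Let $\pi^G$ be the order $\pi$ with $G$ moved to the front. There are at least $D(\sigma,\pi^G)-2N/L$ critical variables, whence
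$$P_T(F)\le4^{N/L}\sum_{\sigma\text{ solution}}\ \sum_{|G|\le N/L}\mathbb E_\pi\,2^{-D(\sigma,\pi^G)}.$$
For a fixed set $G$, the order $\pi^G$ is uniform among the orders that begin with $G$. These form a fraction $1/\binom N{|G|}$ of all orders, so the last expectation is at most $\binom N{|G|}\mathbb E_\pi2^{-D(\sigma,\pi)}$. The lemma follows from (9) and $\sum_{g\le N/L}\binom Ng^2\le(eL)^{2N/L}$. ∎

To obtain (5), it remains to bound the large deviations of the first descent. By (9) and Lemma 1(ii), $\mathbb E P_{\rm fd}=e^{N\varphi(1)}\,\mathbb E\,2^{-D_N}$. Take any sequence $\ln2\ge\theta_1\ge\dots\ge\theta_N\ge\theta_{N+1}=0$. Summation by parts and Lemma 1(i) give
$$\sum_n\theta_n(1-A_n)=\sum_n(\theta_n-\theta_{n+1})\sum_{i\le n}(1-A_i)\le D_N\ln2 .$$
Since the $A_n$ are independent Poisson variables,
$$\mathbb E\,2^{-D_N}\le\exp\Big(-\sum_n\big[\theta_n-b_n(e^{\theta_n}-1)\big]\Big).\tag{12}$$
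Choose $\theta_n=\theta(n/N)$, where $\theta=\ln2$ on $[0,t_1]$, $\theta=-\ln b$ on $[t_1,t_2]$, and $\theta=0$ afterwards. The sum in (12), divided by $N$, tends to
$$\varphi(t_1)+\int_{t_1}^{t_2}(b-1-\ln b)\,dt=\varphi(t_*)+\Delta .$$
Here we used $\varphi'=\ln2-b$ and $(b-1-\ln b)-(\ln2-b)=2b-1-\ln2b$. Thus
$$\mathbb E P_{\rm fd}\le e^{-N(\omega+\Delta-o(1))}.$$
Markov's inequality and Lemma 2 with $L$ large prove (5).

We now turn to arbitrary cut-offs. The idea is that the existence of a solution is an absence of clauses, and that removing clauses can only delay the moment at which a given branch is reached.

Call a vertex of the guide *alive* if unit propagation from the partial assignment leading to it violates no clause. DPLL visits exactly the alive vertices, in depth-first order, preferred values first. Let $r(F,\sigma)$ be the number of alive vertices that precede the leaf $\sigma$ in this order, ancestors included. Deleting clauses keeps alive vertices alive, so
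$$r(F,\sigma)\le r(F_\sigma,\sigma).\tag{13}$$
If DPLL returns $\sigma$ within $T$ splits, it has taken at most $2T$ branches, each passing through at most $N$ vertices. Hence $r(F,\sigma)\le R:=3NT$.

For every $F$, every guide and every $n\ge1$, we have
$$\#\{\sigma:\ \mathcal E_n(\sigma)\text{ holds and }r(F,\sigma)\le R\}\le2R\,2^{N-n}.\tag{14}$$
Indeed, by Lemma 1(iii) such a $\sigma$ extends a state of level $n$. The last split before this state takes place at an alive ancestor of $\sigma$, hence at one of the first $R$ alive vertices. Each branch of that split produces at most one state of level $n$ before the next split.

When $\sigma$ is a solution, $F=F_\sigma$. Using Lemma 1(ii), then (13) and (14), we obtain
$$\begin{aligned}\mathbb E P_T&\le\sum_\sigma\mathbb P\big[\mathcal E_N(\sigma),\ r(F_\sigma,\sigma)\le R\big]\\&=e^{-(B_N-B_n)}\sum_\sigma\mathbb P\big[\mathcal E_n(\sigma),\ r(F_\sigma,\sigma)\le R\big]\ \le\ 6NT\,2^{N-n}e^{-(B_N-B_n)}.\end{aligned}$$
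By (7), the best $n$ gives $\mathbb EP_T=O(NT\,e^{-N\omega})$. Apply Markov's inequality at $T=1,2,4,\dots,2^N$. Since $P_T$ is nondecreasing in $T$ and constant beyond $2^N$, this proves (4), and completes the proof of Theorem 1.

Next we estimate $\Delta$. Suppose that $\rho\ge3$. Then $\max b\ge b(1-1/k)\ge\rho/e>1$. Moreover $B(t)=a\,\mathbb P[\mathrm{Bin}(k,1-t)\le1]$, and $\mathrm{Bin}(k,2/k)$ has median $2$, so
$$\omega\ge\varphi(1-2/k)-\varphi(1)\ge(\rho/2-2\ln2)/k>0 .$$
The logarithmic derivative of $b$ is $g(t)=(k-2)/t-1/(1-t)$, which is decreasing. Substituting $y=2b$ and $y=b$ in the two integrals of (3) gives
$$\Delta\ge\frac1{g(t_1)}\int_{\ln2}^{2\ln2}(y-1-\ln y)\,\frac{dy}y=\frac{\kappa}{g(t_1)}.\tag{15}$$

In Theorem 2, $k\ge\rho_0/\ln2$ is large. At $t'=1-1/(2\sqrt k)$ we then have $b(t')\le k^2e^{-(k-2)/(2\sqrt k)}<1/2$. So $t_1>t'$ and $g(t_1)\le k/t'-2\sqrt k\le k$, which proves (6).

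In Theorem 3, $b(0.6)\le0.4\,k(k-1)\,0.6^{k-2}\ln2<0.42$ for all $k\ge10$. So $t_1>0.6$, and (15) gives
$$\Delta\ge\frac{0.6\,\kappa}{k-3.5}>\frac{0.008}{k-3}\ge\varphi(1).$$
Hence $\omega+\Delta>\max\varphi$. Theorem 3 follows from (5), from (8) with $n_0=0$, and from Markov's inequality.

We finally bound the cost of a single run, by showing that DPLL is unlikely ever to undo its early choices. Throughout, $\rho$ exceeds a large absolute constant. Set
$$K=\lfloor\rho/3\rfloor,\qquad\eta=2^{-K/2},\qquad u_0=\frac{(1+\eta)\,a}{\ln2},\qquad u_1=\frac{(1+\eta/2)\,a}{\ln2}.$$
We will bound the number of splits by $e^{N(\omega+3\eta a)}$. This suffices because $3\eta a=3\eta\rho/k\le2^{-\rho/7}/k$.

If $u_0\ge1$, then $\varphi(1)\le\eta a$, and by (8) the bound holds w.h.p. even for the complete tree. Assume then that $u_0<1$, and let $n_i=\lfloor(1-u_i)N\rfloor$ for $i=0,1$. We have
$$\gamma:=\mathbb P[\mathrm{Bin}(k,u_1)<K]\le2^K(1-u_1/2)^k\le2^{K-\rho}\le\eta^4 .$$
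It follows that $B(1-u_0)\le B(1-u_1)\le a\gamma$, and that $\varphi(1-u_0)\ge\varphi(1)-2\eta a$. By (8), w.h.p. $n_0+Q_{n_0}\le e^{N(\omega+3\eta a)}$. DPLL never backtracks above a state that extends to a solution, and $2\gamma<2^{-\rho/7}$. The following lemma therefore completes the proof of Theorem 2.

**Lemma 3.** *With probability at least $1-2\gamma-o(1)$, the first descent reaches level $n_0$ in a state that extends to a solution.*

*Proof.* Call a possible clause *short* if it is not satisfied and has fewer than $K$ unassigned variables. We follow the first descent up to level $n_0$. We then continue it, for the purpose of the proof only, as follows.

If $F$ has a unit clause, satisfy it. Otherwise, reveal the multiplicities of unrevealed short clauses one by one until a clause of $F$ is found, and satisfy one of its literals. If none is found, stop with *success*.

In both phases, after each assignment we reveal all clauses that have just become unit. We stop with *failure* if $F$ has two opposite unit clauses, or if level $n_1$ is reached. No clause of $F$ is violated before the process stops. At all times the unrevealed multiplicities remain independent Poisson variables.

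We bound the first kind of failure by the usual queue argument [16]. Since $\rho/\ln2\le ku_1\le2\rho$, we have $b\le b(1-u_1)\le2\rho^2e^{-\rho}$ on $[0,1-u_1]$. Thus $b_n\le1/8$ for $n\le n_1$. At step $n$, each of the $2(N-n)$ unassigned literals receives an independent Poisson number of new unit clauses, with mean at most $q_n=b_n/(N-n)$.

Let $U_n$ be the number of unit clauses after step $n$, with $U_n=0$ if the process stopped earlier. A step removes a unit clause whenever there is one, so
$$\mathbb E\,2^{U_n}\le\tfrac12\big(1+\mathbb E\,2^{U_{n-1}}\big)\,e^{1/4}.$$
By induction $\mathbb E\,2^{U_n}\le2$, whence $\mathbb EU_n\le1$. An opposite pair is created at step $n$ with probability at most $q_n\mathbb EU_{n-1}+(N-n)q_n^2\le2q_n$. The sum over $n\le n_1$ is at most $2B_{n_1}/(u_1N)\le2\gamma+o(1)$.

For the second kind of failure, note that every revealed clause was short when it was revealed. Complete the final set of assigned variables to a set of size $n_1$. A revealed clause has fewer than $K$ variables outside this set, and its $k-K+1$ earliest assigned variables carry false literals. Hence at most $2^{K-1}(\gamma+o(1))\binom Nk$ clauses are ever revealed.

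Their total multiplicity is dominated by a Poisson variable of mean $2^{K-1}(\gamma+o(1))aN$. So w.h.p. it is at most $2^K\gamma aN\le\eta^2aN<n_1-n_0$. Every step after level $n_0$ satisfies a different revealed clause of $F$. W.h.p., level $n_1$ is therefore not reached.

Upon success, $N'\ge u_1N$ variables are unassigned and all revealed clauses of $F$ are satisfied. The remaining formula consists of independent Poisson numbers of uniformly random $j$-clauses, for $K\le j\le k$. Write their means as $2^jw_j$. A $k$-set with $j$ unassigned variables carries $2^j$ unsatisfied clauses, so $\sum_jw_j\le\mu\binom Nk=aN$.

We compare this formula with random $K$-SAT by exchanging clauses of different lengths. Related replacement arguments appear in recent work on the threshold [17]. Let $p(w)$ be the probability that the formula is satisfiable. When it is, let $\beta$ be the number of variables that take the same value in all its solutions. An added clause destroys satisfiability exactly when each of its literals is false in all solutions. Differentiating the Poisson law gives
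$$\frac{\partial p}{\partial w_j}=-\,\mathbb E\left[\mathbf 1_{\rm sat}\,\binom\beta j\Big/\binom{N'}j\right].$$
The ratio of binomial coefficients is nonincreasing in $j$. So $p$ cannot increase when we move all the weight to $j=K$ and then raise it to $aN$. The result is a random $K$-SAT instance with ratio at most
$$\frac{2^Ka}{u_1}=\frac{2^K\ln2}{1+\eta/2}<2^K\ln2-K .$$
By (1), it is w.h.p. satisfiable. ∎

Formula (3) shows where restarts lose. As long as each step creates on average fewer than one unit clause, that is, while $2b<1$, our bounds charge guessing and enumeration the same amount, $\ln2-b$ per variable. Beyond that point, the tree keeps growing at the rate $\ln2-b$ and soon stops growing, whereas a successful descent pays the larger amount $b-1-\ln b$ up to time $t_2$.

Our results do not contradict the 3-SAT findings of [2]. Those concern the Generalized Unit Clause rule, whose splits depend on the instance, so that (13) is not available. Moreover, for $k=3$ the exponent (2) vanishes throughout the satisfiable phase. We have also not shown that $\kappa/k$ is the exact loss of polynomial cut-offs. What is proved is that, with random splits and $\rho_0\le\rho\le k\ln2$, a single run is nearly optimal among all schedules, and that a schedule can match it only by using exponentially large cut-offs.
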